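# The Optimal Depth of Chained Diagonal Linear CDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear controlled differential equations (CDEs) with diagonal transition matrices are a continuous-time model of selective state-space layers. Muca Cirone et al. proved that long enough chains of such layers approximate any dense Linear CDE. We determine how long the chain has to be. On paths of length at most $\ell$, with no restriction on width or weights, the worst-case error of $k$ layers lies between $\exp(\ell/2-33k2^k)$ and $\exp(K\ell-k2^k/5)$, where $K$ is an absolute constant. The optimal depth for accuracy $\varepsilon$ is therefore $\log_2(T/\log T)+O(1)$, where $T=\ell+\log(1/\varepsilon)$. The lower bound uses a single $2\times2$ system, and it survives both MLPs between the layers and a time channel. The upper bound rests on a new estimate: loops deep in the derived series of a free group move a linear system far less than factorial decay predicts. The same tools give the optimal order of depth for Lipschitz functionals and for time series of a given length.

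## 1 Introduction

Selective state-space models such as Mamba [1] owe their speed to diagonal transition matrices. Muca Cirone, Orvieto, Walker, Salvi and Lyons [2] describe these models as Linear CDEs and show that one diagonal layer is strictly weaker than a dense one. They also show that the gap closes when diagonal layers are *chained*, each being driven by the output of the previous one [2, Prop. 4.5].

Their proof spends one layer on each level of the signature. Truncating the signature expansion of a dense system on paths of length $\ell$ then calls for at least order $\ell$ layers. We ask how far this can be reduced when width is free.

**Contributions.**

1. In Sec. 3.1 we describe the closure of depth-$k$ chains up to one layer. For paths in a graph it is governed by the $k$-th derived subgroup of the fundamental group.
2. In Sec. 3.2 we find, up to an additive constant, the depth needed to replace a dense Linear CDE (Thm. 3.3). This is the main result.
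3. In Sec. 3.3 we show that Lipschitz functionals need depth $\Theta(\log 1/\varepsilon)$, and that full expressivity on time series with $L$ steps needs depth $\Theta(\log L)$.
4. In Sec. 3.4 we extend the lower bounds to nonlinear gates and time-augmented inputs.

All proofs are in the appendices.

## 2 Chained Diagonal CDEs

### 2.1 Review of the models

Fix $d\ge2$. A *path* is an absolutely continuous map $X:[0,1]\to\mathbb R^d$ with $X_0=0$. Write
$$|X|=\sum_i\int_0^1|\dot X^i_t|\,dt,\qquad \|X\|_\infty=\max_{i,t}|X^i_t|,\qquad \mathbb B_\ell=\{X:|X|\le\ell\}.$$
Let $X_{[0,t]}$ be the path stopped at time $t$. The output of either model below at time $t$ is its terminal output on $X_{[0,t]}$, so it suffices to study terminal outputs.

A **dense Linear CDE** of any dimension is
$$dZ_t=\sum_{i=1}^dA_iZ_t\,dX^i_t,\qquad F(X)=CZ_1\in\mathbb R. \tag{1}$$
It is *normalised* if $A_1,\dots,A_d$, $C$ and $Z_0$ have spectral norm at most $1$. An additive term $B\,dX_t$ can be absorbed by adding a constant coordinate.

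A **chain of depth $k$**, as in [2, App. C], is given by $Z^0\equiv0$ and
$$dZ^j_t=\sum_iA^{(j)}_iZ^j_t\,d\omega^{j,i}_t+B^{(j)}dX_t,\qquad \omega^j=(W_jZ^{j-1},X),\qquad 1\le j\le k, \tag{2}$$
with diagonal $A^{(j)}_i$. Widths, weights and initial values are arbitrary. We write $\mathcal C_k$ for the set of outputs $X\mapsto CZ^k_1$. It is a vector space, because chains can be run in parallel.

### 2.2 Known properties of deep diagonal recurrences

The closest work is that of Heo et al. [3], who relate depth to the derived length of a Lie algebra, building on Krener's cascade decomposition [4]. They show that the order of approximation doubles with each layer, which gives error $O(\ell^{2^k})$ for small $\ell$. They also give a logarithmic depth bound for word problems and an error lower bound for one layer. The link between depth and the derived series, and the doubling, are therefore known. Our contribution is a two-sided error estimate at every depth and every length.

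For discrete inputs, limitations of diagonal models have been obtained from circuit complexity [5], from finite-precision arguments [6] and from communication complexity [7]. The bounds here assume nothing about width or precision.

## 3 Expressivity at Fixed Depth

### 3.1 Characterization of the closure

For a function $f$ of paths put
$$(J_if)(X)=\int_0^1f(X_{[0,s]})\,dX^i_s .$$
Let $\mathcal A_0$ be the algebra of polynomials in $X_1$. Let $\mathcal A_{k+1}$ be the algebra generated by $\mathcal A_k$ and all $J_if$ with $f\in\mathcal A_k$. Every signature coordinate lies in some $\mathcal A_k$. Bars denote uniform closure on $\mathbb B_\ell$, and $\operatorname{dist}$ denotes uniform distance there.

**Proposition 3.1.** *For all $k$ and $\ell$, $\ \overline{\mathcal C_k}\subseteq\overline{\mathcal A_k}\subseteq\overline{\mathcal C_{k+1}}$.*

Write $X\equiv_kY$ if $f(X)=f(Y)$ for all $f\in\mathcal A_k$. The derived series of a group $\pi$ is $\pi^{(0)}=\pi$, $\pi^{(k+1)}=[\pi^{(k)},\pi^{(k)}]$. A *graph in $\mathbb R^d$* is always connected and locally finite, with straight edges and a vertex at the origin.

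**Proposition 3.2.** *Two paths in a graph $G\subset\mathbb R^d$ satisfy $X\equiv_kY$ if and only if $X_1=Y_1$ and the loop $XY^{-1}$ lies in $\pi_1(G)^{(k)}$.*

For example, words in the free group $\mathbb F$ on $d$ letters are paths in the cubical grid of any mesh $\delta$. The grid has fundamental group $\mathbb F^{(1)}$, so two words satisfy $u\equiv_kv$ exactly when $uv^{-1}\in\mathbb F^{(k+1)}$. We write $|u|$ for the length of the path, which is $\delta$ times the number of letters.

### 3.2 Replacing a dense Linear CDE

Define
$$\mathcal E_k(\ell)=\sup_F\ \inf_{f\in\mathcal C_k}\ \sup_{X\in\mathbb B_\ell}|F(X)-f(X)|,$$
where $F$ ranges over normalised dense Linear CDEs of all dimensions.

**Theorem 3.3.** *There is an absolute constant $K$ such that, for all $d\ge2$, $k\ge1$ and $\ell\ge1$,*
$$\exp\big(\ell/2-33\,k2^k\big)\ \le\ \mathcal E_k(\ell)\ \le\ \exp\big(K\ell-k2^k/5\big).$$
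*Consequently, for $0<\varepsilon\le1/e$, the least $k$ with $\mathcal E_k(\ell)\le\varepsilon$ is*
$$\log_2\frac{T}{\log T}+O(1),\qquad T=\ell+\log\frac1\varepsilon,$$
*with an absolute implied constant. The lower bound holds for one fixed $2\times2$ system, and for each $k,\ell$ it is witnessed by two piecewise linear paths.*

Doubling alone does not give the upper bound. It leaves the tail $\sum_{j\ge2^k}\ell^j/j!$ of the signature expansion, which is small only when $2^k\gtrsim\ell$. At fixed accuracy, Theorem 3.3 says that a further $\log_2\log\ell+O(1)$ layers can be removed, and no more.

### 3.3 Lipschitz functionals and time series

Consider functionals that depend only on the signature and satisfy
$$|F(X)-F(Y)|\le(1+|X|+|Y|)\,\|X-Y\|_\infty \tag{3}$$
for all paths. A multiple of the Lévy area is an example. Let $\mathcal L_k$ be the supremum of their distances from $\mathcal C_k$ on $\mathbb B_1$.

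**Theorem 3.4.** *There is an absolute $c_0>0$ such that $c_0\,13^{-k}\le\mathcal L_k\le21\cdot3^{-k}$ for all $k\ge1$.*

A path *has $L$ pieces* if $[0,1]$ splits into $L$ intervals, on each of which the path stays in one line. Let $D(L)$ be the least $k$ such that, for every $\ell$, every dense Linear CDE is a uniform limit of members of $\mathcal C_k$ on the paths in $\mathbb B_\ell$ with $L$ pieces.

**Theorem 3.5.** *With $\nu=(3+\sqrt{17})/2\approx3.56$,*
$$\log_\nu L-O(1)\le D(L)\le\lceil\log_3L\rceil+1 .$$

### 3.4 Role of gates and of time

**Proposition 3.6.** *The lower bounds in Theorems 3.3–3.5 remain true under both of the following changes.*

1. *The driver $\omega^j$ and the path $X$ in $B^{(j)}dX$ are replaced by arbitrary $C^1$ functions of $(X_t,Z^1_t,\dots,Z^{j-1}_t)$, and the readout is any continuous function of all states.*
2. *The chain is driven by $(t,X_t)$ and must be accurate at every time $t\in[0,1]$.*

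The second part uses the fact that $\mathbb B_\ell$ bounds length but not speed. With both a clock and a speed limit, two layers suffice. Indeed, $t$ and the moments $\int_0^ts^j\,dX^i_s$ lie in $\mathcal A_1$ and determine the stopped path, so Stone–Weierstrass and Proposition 3.1 apply.

### 3.5 Proof idea: decay along the derived series

Let $M(X)$ be the terminal value of $dM_t=M_t\sum_iA_i^\top dX^i_t$, $M_0=I$. Then (1) has solution $Z_1^\top=Z_0^\top M(X)$. The map $M$ is multiplicative under concatenation, and $\|M(X)-I\|\le e^{|X|}-1$ for normalised systems.

The approximation error is controlled by $\|M(X)-M(Y)\|$ for equivalent paths. Pushing both paths onto a randomly shifted grid reduces the upper bound to the following estimate.

**Theorem 3.7.** *There are absolute constants $c,c'$ such that, for every normalised system, every mesh, every $n\ge2$ and every word $w\in\mathbb F^{(n)}$,*
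$$\|M(w)-I\|\le e^{c|w|}\big(c'\,|w|\,(2/5)^n\big)^{2^n}.$$

Factorial decay gives this with $1/2$ in place of $2/5$. The gain comes from theta graphs. A commutator of two overlapping cycles is also a commutator of any two of the three cycles they form, so one may use the two shortest. This is the geometry behind the bound $3^n$ on the length of nontrivial words in $\mathbb F^{(n)}$ [8, 9]. The difficulty is that $w$ may be a product of arbitrarily many commutators at many scales. A hierarchy of partitions reduces the estimate to a bounded number of large loops and a summable remainder.

For the lower bound, we build a loop in $\mathbb F^{(k+1)}$ whose effect has size $\exp(-O(k2^k))$, and amplify it with an expanding segment.

## 4 Conclusions

The number of layers in the chaining theorem of [2] can be reduced to $\log_2(T/\log T)+O(1)$. Neither width nor pointwise nonlinearities can reduce it further.

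**Limitations.** The upper bounds give no control of width, and our value of $K$ is large. The bases in Theorems 3.4 and 3.5 do not match. Gates that are time integrals of the hidden state, as in Mamba itself, are not covered by Proposition 3.6.

## A The Closure

**Proof of Proposition 3.1.** The coordinates of layer $j$ are exactly the functions
$$e^{a\cdot(\omega^j_t-\omega^j_0)}z+e^{a\cdot\omega^j_t}\int_0^te^{-a\cdot\omega^j_s}\,b\cdot dX_s, \tag{4}$$
with $a,b,z$ arbitrary. The operators $J_i$ are bounded for the uniform norm on $\mathbb B_\ell$, and closed algebras are stable under exponentials. The first inclusion follows by induction.

For the second, let $u$ range over sums of a member of $\mathcal C_k$ and a linear form in $X_1$. Let $\mathcal B_k$ be the closed span of the functions $e^u$. It is a unital algebra, and it contains $u=\lim_{\lambda\to0}(e^{\lambda u}-1)/\lambda$.

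By (4), both $e^u$ and $e^{-u}J_i(e^u)$ lie in $\mathcal C_{k+1}$. The first fact gives $\mathcal B_k\subseteq\overline{\mathcal C_{k+1}}\subseteq\mathcal B_{k+1}$. Multiplying the two functions gives $J_i\mathcal B_k\subseteq\mathcal B_{k+1}$. Hence $\mathcal A_k\subseteq\mathcal B_k\subseteq\overline{\mathcal C_{k+1}}$ by induction. ∎

**A distance formula.** Machado's theorem [10] concerns a unital algebra of continuous real functions on a compact Hausdorff space. It says that the distance from a continuous $F$ to the algebra is half the largest oscillation of $F$ on a set where all members of the algebra are constant.

Every path in $\mathbb B_\ell$ is a reparametrisation of a path of speed at most $\ell$, and such paths form a compact set for $\|\cdot\|_\infty$. Members of $\mathcal A_k$ are invariant under reparametrisation. They are also continuous on this set, because uniform convergence there implies weak-$*$ convergence of derivatives. So, for every reparametrisation-invariant $F$ that is continuous on this set,
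$$\operatorname{dist}(F,\mathcal A_k)=\tfrac12\sup\{|F(X)-F(Y)|:\ X,Y\in\mathbb B_\ell,\ X\equiv_kY\}. \tag{5}$$
The same holds on the paths with $L$ pieces, which form a closed subset.

Formula (5) applies to dense Linear CDEs. Writing $M_{s,t}$ for the matrix of the portion $[s,t]$, we have
$$M(X)-M(Y)=\sum_i\int_0^1M_{0,t}(X)\,A_i^\top\,M_{t,1}(Y)\,d(X-Y)^i_t .$$
Integration by parts shows that $M$ is Lipschitz for $\|\cdot\|_\infty$ on every $\mathbb B_\ell$.

**Proof of Proposition 3.6.** Each lower bound in Appendix D exhibits two paths $X\equiv_kY$ with different target values. It suffices to show that the modified chain cannot separate them.

For part 1, we show by induction that the coordinates of $Z^j$ lie in $\overline{\mathcal A_j}$, and that $dZ^j=\sum_ig_i\,dX^i$ with entries of $g_i$ in $\overline{\mathcal A_j}$. A continuous function of finitely many members of a closed unital algebra belongs to that algebra. By the chain rule, the two drivers of layer $j$, and the coefficients of their differentials, therefore lie in $\overline{\mathcal A_{j-1}}$. Formula (4), with the new drivers, and the equation itself complete the induction. The output thus lies in $\overline{\mathcal A_k}$.

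For part 2, speed up the two paths to fit in $[0,\tau]$ and read the output at time $\tau$. The target values do not change. The chain sees reparametrisations of $(\tau t,X_t)$ and $(\tau t,Y_t)$. As $\tau\to0$, its outputs tend to those on $(0,X)$ and $(0,Y)$, which are equal. ∎

## B Paths in Graphs

Let $G_k$ be the cover of a graph $G$ with fundamental group $\pi_1(G)^{(k)}$. A loop in $G_k$ lifts to a loop in $G_{k+1}$ exactly when it is null-homologous, meaning that its net number of crossings of each edge is zero. This is the standard description of free solvable groups by flows [11].

**Proof of Proposition 3.2, "if".** We claim that, on paths in $G$, each $f\in\mathcal A_k$ is a continuous function $\tilde f$ of the endpoint of the lift to $G_k$. This is clear for $k=0$.

If it holds for $f$, then $J_if$ is the integral of $\tilde f\,dx^i$ along that lift. A continuous one-form on a graph has local primitives, so its integral vanishes on null-homologous loops. It therefore defines a continuous function on $G_{k+1}$, which proves the claim. ∎

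In particular, paths that are homotopic in $G$ with fixed endpoints have the same signature and the same matrix $M$.

The "only if" direction is the case $\varphi=\mathrm{id}$ of the next lemma. Localised one-forms are used in a similar way in [12].

**Lemma B.1.** *Let $X\equiv_kY$. Let $\varphi:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\varphi(0)=0$, and suppose that $\varphi(X)$ and $\varphi(Y)$ run in a graph $G$. Then their lifts to $G_k$ have the same endpoint.*

*Proof.* On the compact space $\Omega=\{X,Y\}\times[0,1]$, let $\Lambda_j(V,t)\in G_j$ be the lift of $\varphi(V)$ at time $t$. We show that $\Lambda_j$ depends only on the $\equiv_j$-class of $V_{[0,t]}$. This is clear for $j=0$. Assume it for $j$.

For an oriented edge $\alpha$ of $G_j$, choose a continuous function $\chi$ supported in $\alpha$ and a linear form $\sigma$ on $\mathbb R^d$ with $\int_\alpha\chi\,d\sigma=1$. The functions
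$$g_i(V,t)=\chi(\Lambda_j(V,t))\,\partial_i(\sigma\circ\varphi)(V_t)$$
are continuous and constant on $\equiv_j$-classes. By Machado's theorem they are uniform limits on $\Omega$ of members of $\mathcal A_j$. Hence $\sum_i\int_0^tg_i\,dV^i$ is constant on $\equiv_{j+1}$-classes. This quantity is the integral of $\chi\,d\sigma$ along the lift.

Two $\equiv_{j+1}$-equivalent points of $\Omega$ thus give lifts that form a loop in $G_j$, with zero net crossing of every edge $\alpha$. So they have the same $\Lambda_{j+1}$. ∎

The averaging in the next proof is that of the deformation theorem [13].

**Lemma B.2.** *Let $X\equiv_kY$ and $\delta>0$. There are paths $\hat X,\hat Y$ in the grid of mesh $\delta$, ending at a common vertex, with*
$$\|X-\hat X\|_\infty,\ \|Y-\hat Y\|_\infty\le2\delta,\qquad|\hat X|+|\hat Y|\le|X|+|Y|+\delta .$$
*The reduced words $u,v$ homotopic to them satisfy $uv^{-1}\in\mathbb F^{(k+1)}$.*

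*Proof.* For small $\eta>0$, let $\psi$ be a nondecreasing $C^1$ function with $\psi(x+\delta)=\psi(x)+\delta$, equal to $\delta\lfloor x/\delta\rfloor$ outside the $\eta$-neighbourhood of $\delta\mathbb Z$. For $\theta$ uniform in $[0,\delta)^d$, put $\varphi(x)^i=\psi(x^i+\theta^i)$. This moves each coordinate by at most $2\delta$. Since $\psi'$ has mean $1$,
$$\mathbb E\big(|\varphi(X)|+|\varphi(Y)|\big)=|X|+|Y|.$$

Call the $i$-th coordinate of $x$ *critical* if $x^i+\theta^i$ is within $\eta$ of $\delta\mathbb Z$. Call $\theta$ *good* if no point of either path has two critical coordinates, and neither $0$ nor $X_1=Y_1$ has any. The projections of the paths to coordinate planes are compact sets of zero area. Hence the probability that $\theta$ is good tends to $1$ as $\eta\to0$.

For small $\eta$, some good $\theta$ therefore satisfies the length bound. Then $\hat X=\varphi(X)$ and $\hat Y=\varphi(Y)$ run in the grid from $0$ to a vertex. Apply Lemma B.1. ∎

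The last lemma is known for Cayley graphs [8, 9]. We include the proof for general graphs.

**Lemma B.3.** *If $G$ has girth at least $g$, a closed walk representing a nontrivial element of $\pi_1(G)^{(k)}$ has at least $3^kg$ edges.*

*Proof.* It suffices to show that $G_1$ has girth at least $3g$, and then iterate. A cycle in $G_1$ projects to a cyclically reduced, null-homologous walk. Its support has minimum degree at least two and is not a single cycle. So the support contains two edge-disjoint cycles or a theta graph, and has at least $3g/2$ edges. Each edge is crossed at least twice. ∎

## C Proof of Theorem 3.7

Set $Q=320^2$, $c=5(2Q+14)$ and $K_0=232Q^2$. We prove by induction on $n\ge2$ that
$$\|M(u)-I\|\le E(|u|)\quad\text{for all }u\in\mathbb F^{(n)},\qquad E(r)=e^{cr}(r/\rho_n)^{2^n}, \tag{6}$$
where $\rho_2=1$ and $\rho_{n+1}=\frac52\rho_nK_0^{-1/2^{n+1}}$. This suffices, since $\rho_n\ge(5/2)^{n-2}K_0^{-1/4}$.

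For $n=2$, levels one to three of the signature of $u$ vanish, because each commutator doubles the lowest possible nonzero level. Hence
$$\|M(u)-I\|\le\sum_{j\ge4}|u|^j/j!\le|u|^4e^{|u|}.$$

Assume (6), and let $w\in\mathbb F^{(n+1)}$ have length $\ell>0$. Put $\Theta=E(2\ell/5)^2$. Since $E$ is increasing and log-concave,
$$E(r)E(r')\le\Theta\qquad\text{whenever }r+r'\le4\ell/5. \tag{7}$$

The word $w$ traces a null-homologous closed walk from the identity $o$ in the Cayley graph of $\mathbb F/\mathbb F^{(n)}$. Let $G$ be the subgraph it traverses, with its own path metric. Every edge is crossed at least twice, so $G$ has total length at most $\ell/2$.

Put $r_i=2^{1-i}\ell/320$ for $i\ge1$. Subdivide the edges of $G$ into pieces of a common length $\delta'\le4r_1$, and fix a spanning tree $\mathcal T$ of the subdivided graph. From now on a *step* of $w$ is a crossing of one such piece.

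For a closed walk $y$ at $o$, let $\langle y\rangle$ be the least length in its free homotopy class. The reduced form of $y$ is $huh^{-1}$, with $u\in\mathbb F^{(n)}$, $|u|=\langle y\rangle$ and $2|h|\le|y|$. So (6) gives
$$\|M(y)-I\|\le e^{|y|}E(\langle y\rangle). \tag{8}$$

**Step 1: partitions.** For each $i$ we construct a map $p_i$ on vertices that moves each vertex by at most $2r_i$, and changes value across at most $(\ell/r_i)^2=4^{i-1}Q$ steps of $w$. We use a random radius, as in [14].

Cut $w$ into $\ell/r_i$ arcs of length $r_i$. In each arc that contains a vertex, choose one as a centre. Take $R$ uniform in $[r_i,2r_i]$, and let $p_i(x)$ be the first centre within distance $R$ of $x$.

For a step from $x$ to $x'$, we can have $p_i(x)\ne p_i(x')$ only if $R$ lies between their distances to some centre. This has probability at most $(\ell/r_i)(\delta'/r_i)$. There are $\ell/\delta'$ steps, so some $R$ gives the claimed count. Note that $p_i$ is the identity once $2r_i<\delta'$.

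**Step 2: factorisation.** Fix a shortest path between each ordered pair of vertices. Let $\pi_x$ follow $\mathcal T$ from $o$ to $p_1(x)$, and then these shortest paths through $p_2(x),p_3(x),\dots$ to $x$. Its part after $p_i(x)$ has length at most $\sum_{j\ge i}3r_j=6r_i$.

If the $t$-th step $\alpha_t$ goes from $x$ to $x'$, put
$$y_t=\pi_x\alpha_t\pi_{x'}^{-1},\qquad U_t=M(y_t).$$
Then $|y_t|\le\ell+16r_1\le2\ell$, so $\|U_t^{\pm1}\|\le e^{2\ell}$. Also $M(w)=\prod_tU_t$.

Opposite crossings of an edge give inverse matrices, and $w$ crosses each edge equally often in both directions. So the factors can be reordered to have product $I$. Do this by adjacent swaps, swapping each pair at most once. With $[U,V]=UV-VU$, we obtain
$$\|M(w)-I\|\le\Pi\sum_{s<t}\|[U_s,U_t]\|,\qquad\Pi=\prod_t\max(1,\|U_t\|). \tag{9}$$
We shall use $\|[U,V]\|\le2\|U-I\|\,\|V-I\|$ throughout.

The *order* of a step from $x$ to $x'$ is the least $i$ with $p_i(x)\ne p_i(x')$. Steps of order $1$ are *coarse*, and all others are *fine*.

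**Step 3: pairs containing a fine step.** For a step of order $i\ge2$, the walks $\pi_x$ and $\pi_{x'}$ agree up to $p_{i-1}(x)=p_{i-1}(x')$. This equality also forces $\delta'\le4r_{i-1}$. Hence
$$\langle y_t\rangle\le16r_{i-1}=2^{2-i}\ell/20 .$$
Since $2^n\ge4$, (8) gives
$$\Sigma:=\sum_{t\text{ fine}}\|U_t-I\|\le e^{2\ell}E(\ell/20)\sum_{i\ge2}4^{i-1}Q\,16^{2-i}\le6Qe^{2\ell}E(\ell/20). \tag{10}$$

There are at most $Q$ coarse steps. Each has the form
$$y_t=\mathcal T[o,p]\,\sigma\,\mathcal T[q,o],\qquad|\sigma|\le16r_1=\ell/20, \tag{11}$$
where $\mathcal T[\cdot,\cdot]$ denotes a path in the tree. So $\langle y_t\rangle\le d_{\mathcal T}(p,q)+\ell/20\le11\ell/20$.

The sum of all the $\|U_t-I\|$ is therefore at most $7Qe^{2\ell}E(11\ell/20)$. By (7) and (10), pairs containing a fine step contribute at most $84Q^2e^{4\ell}\Theta$ to the sum in (9).

**Step 4: pairs of coarse steps.** Let $y,y'$ have the form (11), with endpoints $p,q$ and $p',q'$. Then
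$$\langle yy'\rangle\le d_{\mathcal T}(q,p')+d_{\mathcal T}(q',p)+\ell/10,$$
$$\langle yy'^{-1}\rangle\le d_{\mathcal T}(q,q')+d_{\mathcal T}(p',p)+\ell/10 .$$

Four points in a tree span a subtree with four legs, of total length $a$, and a middle segment of length $b$. Any of these may be degenerate. The three ways of pairing the points have distance sums $a$, $a+2b$ and $a+2b$. Any one of these, plus the smaller of the other two, equals $2(a+b)\le\ell$. So, for a suitable choice $y''=y'^{\pm1}$,
$$\langle y\rangle+\langle y''\rangle+\langle yy''\rangle\le6\ell/5 .$$
The two smallest of these three lengths sum to at most $4\ell/5$. By (7) and (8), the corresponding two matrices have commutator of norm at most $2e^{8\ell}\Theta$.

The identities
$$[U,UV]=U[U,V],\qquad[UV,V]=[U,V]V,\qquad[U,V]=-V[U,V^{-1}]V$$
then give $\|[M(y),M(y')]\|\le2e^{14\ell}\Theta$. Coarse pairs thus contribute at most $Q^2e^{14\ell}\Theta$.

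**Step 5: conclusion.** If $\Sigma\le1$, then $\Pi\le e^{2Q\ell+1}$, and (9) gives
$$\|M(w)-I\|\le K_0\,e^{(2Q+14)\ell}\,\Theta .$$
If $\Sigma>1$, then (10) gives $\|M(w)-I\|\le e^\ell\Sigma^2\le36Q^2e^{5\ell}\Theta$, so the same bound holds.

Since $2Q+14=c/5$, this bound equals
$$K_0\,e^{c\ell}\Big(\frac{2\ell}{5\rho_n}\Big)^{2^{n+1}}=e^{c\ell}\,(\ell/\rho_{n+1})^{2^{n+1}} .$$
This is (6) for $n+1$. ∎

## D Proofs of the Depth Bounds

### D.1 Theorem 3.3: upper bound

Let $k\ge2$, and let $X\equiv_{k-1}Y$ lie in $\mathbb B_\ell$. Lemma B.2 gives words $u,v$ with $uv^{-1}\in\mathbb F^{(k)}$ and $|u|+|v|\le2\ell+\delta$. Moreover
$$\|M(\hat X)-M(\hat Y)\|=\|M(u)-M(v)\|\le\|M(uv^{-1})-I\|\,e^{|v|}.$$
Apply Theorem 3.7 and let $\delta\to0$, using the Lipschitz property of $M$ from Appendix A. With $m=2^k$ and the inequality $(\ell/m)^m\le e^\ell$, we get
$$\|M(X)-M(Y)\|\le e^{(2c+2)\ell}\big(2c'\ell(2/5)^k\big)^m\le e^{(2c+3)\ell}\big(2c'(4/5)^k\big)^m .$$
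By (5) and Proposition 3.1, this bounds $\mathcal E_k(\ell)$.

Since $\log(5/4)>1/5$, the claim follows for all $k$ above an absolute constant. For the remaining $k$, use $\mathcal E_k(\ell)\le e^\ell$ and $\ell\ge1$, and enlarge $K$. ∎

### D.2 Theorem 3.3: lower bound

The contraction of commutators near the identity is classical; see [9, Sec. 5.2]. Here we also track the leading term. Let
$$P_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad P_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad P_3=P_1P_2 .$$
These matrices are orthogonal and anticommute, and the product of any two distinct ones is plus or minus the third. Take $A_1=P_1$, $A_2=P_2$, all other $A_i=0$, and $F(X)=M(X)_{12}$. This is a normalised system.

Say that $g$ has *type* $(i,s,\eta)$ if $\|g-I\mp sP_i\|\le\eta s$ for one choice of sign. Write $(g,h)=ghg^{-1}h^{-1}$.

**Lemma D.1.** *Let $\{i,j,l\}=\{1,2,3\}$ and $0<s\le\eta\le1/4$. If $g$ and $h$ have types $(i,s,\eta)$ and $(j,s,\eta)$, then $(g,h)$ has type $(l,2s^2,11\eta)$.*

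*Proof.* We have $(g,h)-I=[g-I,h-I]\,g^{-1}h^{-1}$. The bracket is within $2s^2(2\eta+\eta^2)\le2s^2\cdot\frac94\eta$ of $\pm2s^2P_l$, and its norm is at most $2s^2\cdot\frac{25}{16}$. Also
$$\|g^{-1}h^{-1}-I\|\le(1-\tfrac54s)^{-2}-1\le5s .$$
The total error is at most $2s^2\big(\frac94+\frac{125}{16}\big)\eta\le2s^2\cdot11\eta$. ∎

Put $n=k+1$, $q=2\cdot11^{n+1}$ and $\tau=1/(2q)$. Use the grid of mesh $\delta=2\tau^2=\tau/q$, and let $a,b$ be the first two letters. Define
$$x_0=a,\qquad y_0=b,\qquad z_0=(a^q,b^q),$$
$$x_{j+1}=(y_j,z_j),\qquad y_{j+1}=(z_j,x_j),\qquad z_{j+1}=(x_j,y_j).$$
Then $y_n\in\mathbb F^{(n)}$ and $|y_n|\le4^{n+1}\tau\le1/4$.

For $s\le1$, the matrix $e^{sP_i}$ has type $(i,s,s)$. Applying Lemma D.1 first to $z_0$ and then inductively, the matrices of $x_j,y_j,z_j$ have types $(i,s_j,\eta_j)$, with $i=1,2,3$ respectively, where
$$s_j=\tfrac12q^{-2^{j+1}},\qquad\eta_j=11^{j+1}\tau\le\tfrac14\qquad(0\le j\le n).$$
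In particular $|M(y_n)_{12}|\ge\frac34s_n$.

Choose an integer $p$ with $\ell/2\le p\delta\le3\ell/4$. The paths $X=a^py_n$ and $Y=a^p$ lie in $\mathbb B_\ell$, and $X\equiv_kY$ by Proposition 3.2. We have $F(Y)=0$ and $F(X)=e^{p\delta}M(y_n)_{12}$. By Proposition 3.1, a chain of depth $k$ gives both paths the same output. Therefore
$$\mathcal E_k(\ell)\ge\tfrac3{16}\,e^{\ell/2}\,(2\cdot11^{k+2})^{-2^{k+2}}\ge\exp(\ell/2-33\,k2^k).$$

Finally, $\mathcal E_k(\ell)\le\varepsilon$ forces $k2^k\ge T/66$. It is implied by $k2^k\ge5KT$, taking $K\ge1$. Both thresholds occur at $k=\log_2(T/\log T)+O(1)$. ∎

### D.3 Theorem 3.4

*Upper bound.* Let $X\equiv_{k-1}Y$ lie in $\mathbb B_1$, and apply Lemma B.2 with $\delta=3^{1-k}$. The word $uv^{-1}\in\mathbb F^{(k)}$ has at most $2\cdot3^{k-1}+1<4\cdot3^{k-1}$ letters. The grid has girth $4$, so Lemma B.3 gives $u=v$.

Thus $F(\hat X)=F(\hat Y)$, and (3) gives $|F(X)-F(Y)|\le14\delta$. By (5) and Proposition 3.1, $\mathcal L_k\le7\delta$.

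*Lower bound.* Elkasapy and Thom [9, Lemmas 3.2 and 3.3] construct, for every $n$, a nontrivial word $w_n\in\mathbb F^{(n)}$ in two generators with at most $C_0\nu^n$ letters. Draw $w_{k+1}$ with mesh $\delta=1/(C_0\nu^{k+1})$, so that it lies in $\mathbb B_1$.

For a path $X$, let $\bar X$ be its projection to the first two coordinates, closed by a straight chord. Let $F(X)$ be the area of the open set of $\theta\in(0,\delta)^2$ for which $\bar X$ avoids $\theta+\delta\mathbb Z^2$ and is not contractible in its complement.

The functional $F$ satisfies (3). By the area formula, the linear homotopy from $\bar X$ to $\bar Y$ sweeps area at most
$$\tfrac12(|\bar X|+|\bar Y|)\,\|X-Y\|_\infty\le(|X|+|Y|)\,\|X-Y\|_\infty .$$
Contractibility can change only if $\theta+\delta\mathbb Z^2$ meets the swept set. The set of such $\theta$ has at most this area.

The functional $F$ also depends only on the signature. By Hambly and Lyons [15], if $X$ and $Y$ have equal signatures, then $XY^{-1}$ factors through a loop in a real tree. It therefore contracts inside its own image, whose projection has zero area.

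Each punctured plane retracts onto the planar grid, so $F(w_{k+1})=\delta^2$. The constant path has $F=0$ and is $\equiv_k$-equivalent to $w_{k+1}$. Hence $\mathcal L_k\ge\delta^2/2$, and the claim follows from $\nu^2<13$. ∎

### D.4 Theorem 3.5

*Upper bound.* Let $3^k\ge L$, and let $X\equiv_kY$ each have $L$ pieces. The union of their images is a finite graph $G$, in which we make the endpoints of all pieces vertices. By Proposition 3.2, $XY^{-1}\in\pi_1(G)^{(k)}$.

Let $H$ be the incidence graph between the vertices of $G$ and the lines containing its edges. It is bipartite and has no $4$-cycle, so its girth is at least $6$. Map $G$ to $H$ by sending an edge $xx'$ on a line $\lambda$ to the walk $x,\lambda,x'$.

The image of each piece is homotopic to a walk with at most two edges. So the image of $XY^{-1}$, which lies in $\pi_1(H)^{(k)}$, is represented by a walk $\gamma$ with at most $4L<6\cdot3^k$ edges. By Lemma B.3, $\gamma$ reduces to the empty walk by cancelling backtracks.

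Now draw $H$ in $\mathbb R^d$ with straight edges, placing each vertex $\lambda$ at some point of the line $\lambda$. The matrix $M$ of a path within a line depends only on its increment. Hence the drawing of $\gamma$ has the same matrix as $XY^{-1}$. Backtracks do not affect $M$, so $M(X)=M(Y)$.

By (5), every dense Linear CDE lies in the closure of $\mathcal A_k$ on these paths. Proposition 3.1 gives $D(L)\le k+1$.

*Lower bound.* Use mesh $1$ and
$$A_1^\top=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad A_2^\top=\begin{pmatrix}0&0\\2&0\end{pmatrix}.$$
By Sanov's classical theorem, their exponentials freely generate a free group. So $M(w_{k+1})\ne I$, although no chain of depth $k$ separates $w_{k+1}$ from the constant path. Therefore $D(L)>k$ whenever $L\ge C_0\nu^{k+1}$. ∎
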